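\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Penalty Experiments in Regulated Recycling-Rate Diffusion:\\
A Subsidy Threshold between Logarithmic and Polynomial Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
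In the recycling model of Xie and Gao, a firm pays a penalty proportional to the local time of its recycling rate at zero. We determine how fast an authority that observes only this local time can learn the firm's profit function by experimenting with the penalty. Each trial imposes a constant penalty on a new, optimally acting firm of the same type, and the total observation time is $T$. The profit function is increasing, is unknown on a compact subinterval of $(0,1)$, and lies in a Sobolev ball of order $s>q+1$. Here $q=\gamma/(\gamma-1)$, $\gamma$ is the efficiency of recycling investment, and all other parameters are known. There is a critical negative penalty $C_*$, that is, a critical subsidy. If the available penalties stay a fixed distance above $C_*$, the minimax risk is $(\log T)^{-s+o(1)}$, even when they are unbounded and chosen adaptively. If they fill a bounded interval that extends below $C_*$ and above zero, the minimax risk has the exact order $T^{-s/(2s+2q+1)}$. In the second case, and for $s\geq q+3/2$, the positive penalty that attains a feasible target for the long-run recycling rate can be estimated at the rate $T^{-1/2}$. The gain comes from the irreversibility of investment. A subsidy creates a free boundary, and moving this boundary turns a severely ill-posed inverse problem into an equation of Abel type.
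\end{abstract}

\tableofcontents

\section{Introduction}

An environmental authority usually knows less than the firms it regulates. It keeps a record of violations, but it may see neither the current recycling rate of a firm nor the profit that the firm draws from greener products. That profit determines how the firm reacts to a penalty. A basic question is therefore how much of it can be learned from the record, and whether this is enough to set the penalty correctly.

Xie and Gao \cite{XG} introduced a model in which the question has a precise form. They start from the deterministic dynamics of \cite{Sethi,SCD}, add Brownian noise, and confine the recycling rate $r$ to $[0,1]$ by two local time processes $L$ and $U$. The firm chooses its price and its recycling investment, and it pays $C\,dL$ when the rate is at zero. They characterize the optimal policy through a Hamilton-Jacobi-Bellman (HJB) equation. They also suggest that $C$ be calibrated from data and adjusted to sustainability goals, but they do not study this problem.

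In this article, we study it for an authority that sees only $L$, the process on which the penalty is levied. For a fixed penalty, this is the recovery of a coefficient of a heat equation from data at one endpoint. Such problems are known for logarithmic stability. The authority has one tool that a passive observer lacks: it can change the penalty, and the firm will then change its policy.

We show that this tool does not improve the logarithmic exponent as long as the penalty is a fine, however large. The outcome is different when the penalty can be sufficiently negative. A firm that is paid for being at zero stops investing below some level of $r$. The optimal drift is singular at that level, and the authority can move the singularity by changing the payment. The record then carries local information about the interior of the state space.

\subsection{Contributions}

We assume that the profit function $G$ is increasing and is unknown only on an interval $J\Subset(0,1)$. It lies in a Sobolev ball of order $s>q+1$, and the other parameters are known. Each trial uses a new firm that regards its penalty as permanent. The penalties are taken from an interval $[C_-,C_+]$ with $C_+>0$.

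(i) We identify a threshold $C_*<0$. It is the penalty at which the no-investment region first covers $J$ for every admissible $G$. If $C_-<C_*$, the minimax $L^2$ risk for $G$ has the exact order $T^{-s/(2s+2q+1)}$. A nonadaptive random design attains this rate, and no adaptive design improves it (Theorem~\ref{thm:main}(i)).

(ii) If $C_->C_*$, the minimax risk is $(\log T)^{-s}$ up to powers of $\log\log T$. This covers all adaptive designs that use fines only, with no upper limit on the fines (Theorem~\ref{thm:main}(ii)).

(iii) If $C_-<C_*$ and $s\geq q+3/2$, the fine that achieves a feasible target for the long-run mean recycling rate can be estimated at the parametric rate. The recycling rate itself is never observed (Theorem~\ref{thm:cal}).

\subsection{Related literature}

The law of the inverse local time determines the drift of a reflected diffusion with known volatility. This belongs to the inverse spectral theory of Borg and Krein \cite{Borg,KW}. Logarithmic stability for a closely related problem is proved in \cite{DKN}, and the Volterra identity in Lemma~\ref{lem:one}(ii) is a version of the classical one used there. For the Calder\'on problem, Mandache \cite{Man} showed that logarithmic stability cannot be avoided, and Abraham and Nickl \cite{AN} proved logarithmic upper and lower bounds for the statistical risk. Fok and Chou \cite{FC} found numerically that first-passage data collected under several physical conditions improve the reconstruction of a potential. Theirs is the closest earlier use of experiments that we know. It has no optimizing agent.

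Polynomial rates for reflected diffusions are known when the state is observed \cite{GHR}. The recent paper \cite{Exit} obtains minimax rates from exit data when the starting point is observed and uniformly distributed. In data-driven control of reflected processes \cite{CST,PYY}, the learner is the controller and sees the state. In our problem every trial starts at the boundary, only the boundary local time is seen, and the only input is a boundary condition of the HJB equation. We know of no earlier polynomial rate for recovering a function in this setting, and of no threshold of the present kind.

Several ideas are borrowed. Identification by moving the margin at which an agent switches is familiar in econometrics \cite{HV}. The passage from linear to nonlinear stability by interpolation is that of \cite{SU}, and the combination of least squares with estimates in a negative Sobolev norm follows \cite{NGW}. The bound that is uniform in large fines is of Lasry--Lions type \cite{LL}. The logarithmic lower bound rests on exponential averaging in analytic differential equations, a phenomenon that goes back to Neishtadt \cite{Nei}. The one-step correction is standard \cite[Chapter 25]{vdV}.

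\subsection{Organization}

Section~\ref{sec:mot} explains the mechanism informally. Section~\ref{sec:model} presents the model, the HJB equation and the experiments. Section~\ref{sec:opt} states the main theorems and derives them from estimates whose proofs are deferred to the appendices. Section~\ref{sec:con} concludes.

\subsection{Notation}

We write $a^+=\max\{a,0\}$. The norm of $H^t(\R)$ is $\|\cdot\|_t$, so that $\|\cdot\|_0$ is the $L^2$ norm, and $\|\cdot\|_\infty$ is the uniform norm. The space $H^s_J$ consists of the real functions in $H^s(\R)$ that are supported in $J$. The letters $c$ and $K$ denote positive constants that may change from line to line. They depend on the fixed parameters, on the class of profit functions and on the range of penalties, but not on the individual profit function or penalty.

\section{Motivation}\label{sec:mot}

This section is heuristic and is not used in the proofs. Let $W$ be the marginal value of the recycling rate, and put
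\[
q=\frac{\gamma}{\gamma-1},\qquad \nu=q-1=\frac1{\gamma-1}.
\]
Optimal investment contributes a term proportional to $(W^+)^\nu$ to the drift. The positive part appears because investment cannot be negative. Xie and Gao include it in their equation through an auxiliary function, but it is inactive under a fine, since then $W\geq0$.

Add a rapidly oscillating function $f$ to the profit. To leading order, $W$ changes by a primitive of $-f$. A statistic of $L$ changes by an integral of this primitive against a weight that contains the factor $W^{\nu-1}$ on $\{W>0\}$. Under a fine the weight is smooth, and the oscillations cancel.

Under a subsidy, $W$ changes sign at a point $y$, and the weight behaves like $(x-y)^{\nu-1}$ to the right of $y$. After an integration by parts, the leading change in the statistic is a multiple of
\begin{equation}\label{eq:E}
\cE f(y)=\int_y^\infty (x-y)^{\nu}e^{-(x-y)}f(x)\,dx .
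\end{equation}
The exponential factor is inserted for convenience, since it gives the identity
\begin{equation}\label{eq:Eiso}
\|\cE f\|_0=\Gamma(q)\|f\|_{-q}
\end{equation}
by Fourier transformation. If $y$ can be moved across the support of $f$, the data thus lose only $q$ derivatives of $f$.

\section{Stochastic model}\label{sec:model}

\subsection{Basic assumptions}

Fix $\gamma>1$ and $\alpha,\delta,\sigma>0$. As in \cite{XG}, the recycling rate satisfies
\begin{equation}\label{eq:sde}
dr=\big[\gamma u^{1/\gamma}(1-r)-\delta r\big]dt+\sigma\,dB+dL-dU ,
\end{equation}
where $u\geq0$ is the investment, $B$ is a Brownian motion, and $L$ and $U$ reflect $r$ at $0$ and $1$. The firm maximizes
\begin{equation}\label{eq:J}
E\int_0^\infty e^{-\alpha t}\big[(G(r)-u)\,dt-C\,dL\big]
\end{equation}
over weak solutions with finite discounted investment. Here $G$ is the operating profit at the optimal price. We allow any $C\in\R$. By choosing the units of time and money, we may and do assume that $\sigma^2=2$.

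Let $G_0$ be a known function that is continuous on $[0,1]$ and smooth on $(0,1]$, with $G_0'>0$ on $(0,1]$. Fix a nondegenerate interval $J=[j_0,j_1]\subset(0,1)$ and a number $s>q+1$. The unknown profit belongs to
\[
\cG=\{G_0+f:\ f\in H^s_J,\ \|f\|_s\leq R\},
\]
where $R>0$ is any radius for which all members of $\cG$ satisfy $G'>0$ on $J$. The set $\cG$ is convex and compact in $C[0,1]$.

In the inelastic regime of \cite{XG}, the optimal price is a cap $p_0\geq c_v$, where $c_v$ is the unit cost of virgin resources. Then $G(r)=[p_0-c_v(1-r)]D(p_0,r)$, and the Cobb-Douglas demand $D(p,r)=a_0p^{-a_1}r^{a_2}$ gives an admissible $G_0$. Estimating $G$ amounts to estimating how demand depends on greenness. This is the relevant regime for our question, because the constant price reveals nothing about $r$.

\subsection{Hamilton-Jacobi-Bellman equation}

The HJB equation of \eqref{eq:J} is
\begin{equation}\label{eq:hjb}
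Q''+H(x,Q')+G=\alpha Q,\qquad Q'(0)=C,\quad Q'(1)=0,
\end{equation}
where $H(x,w)=(\gamma-1)(1-x)^q(w^+)^q-\delta xw$. We write $W=Q'$. The next result is proved in Appendix~\ref{app:hjb}. Positive penalties with Cobb-Douglas demand are treated in \cite{XG}.

\begin{proposition}\label{prop:hjb}
For $G\in\cG$ and $C\in\R$, equation \eqref{eq:hjb} has a unique solution $Q\in C^2[0,1]$. It is the value function, and it is continuously differentiable in $(C,G)$. The optimal investment is $((1-x)W^+)^q$, and the optimal drift is
\begin{equation}\label{eq:b}
b(x)=\gamma(1-x)^q(W(x)^+)^\nu-\delta x .
\end{equation}
Moreover:
\begin{enumerate}[(i)]
\item There is a point $y=y(C,G)\in[0,1]$ with $W<0$ on $[0,y)$ and $W>0$ on $(y,1)$. It equals zero if and only if $C\geq0$.
\item We have $\partial_CQ<0$ and $\partial_CW>0$ on $[0,1)$. Each point of $(0,1)$ equals $y(C,G)$ for exactly one $C$.
\end{enumerate}
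\end{proposition}

Let $C_*(G)$ be the penalty at which $y=j_1$. It is continuous in $G$ by the implicit function theorem. The \emph{critical penalty} is
\[
C_*=\min_{G\in\cG}C_*(G)<0 .
\]

\subsection{Experimental framework}

Let $\cC=[C_-,C_+]$, where $C_-<C_+$ and $0<C_+<\infty$. In trial $i$, the authority chooses a penalty $C_i\in\cC$ and a duration $t_i\geq1$. Both may depend on the earlier records and on independent randomization. A new firm with profit $G$ starts at $r=0$ and follows the optimal policy for the permanent penalty $C_i$. The authority observes $(L(t))_{t\leq t_i}$. The noises of different trials are independent, and $\sum_it_i\leq T$. The minimax risk is
\[
\mathcal R_T(\cC)=\inf\sup_{G\in\cG}E_G\|\widehat G-G\|_{L^2(0,1)},
\]
where the infimum runs over all such designs and all estimators.

For a bounded drift $b$, put $m(x)=\exp\int_0^xb$. Let $u_\lambda$ solve
\begin{equation}\label{eq:u}
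u_\lambda''+bu_\lambda'=\lambda u_\lambda,\qquad u_\lambda(1)=1,\quad u_\lambda'(1)=0,
\end{equation}
and put $\psi_\lambda=u_\lambda/u_\lambda(0)$ and $\Phi(\lambda)=-\psi_\lambda'(0)$. For $\lambda>0$, the process $e^{-\lambda t+\Phi(\lambda)L(t)}\psi_\lambda(r(t))$ is a local martingale. Hence the inverse local time $\tau_\ell=\inf\{t:L(t)>\ell\}$, which is a subordinator, satisfies
\begin{equation}\label{eq:lap}
Ee^{-\lambda\tau_\ell}=e^{-\ell\Phi(\lambda)} .
\end{equation}
For the optimal drift we write $\Phi_G(C,\lambda)$. We equip $\cD=\cC\times[1,2]$ with the uniform probability measure.

\section{Optimality}\label{sec:opt}

Our approach has three steps. We first bound the map $G\mapsto\Phi_G$ from above and below. We then bound the information in a whole experiment. Finally, we construct estimators and compare their risk with the information bounds. The first two steps are the following propositions, proved in Appendices~\ref{app:stab} and~\ref{app:info}.

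\begin{proposition}[Stability]\label{prop:stab}
Let $G$ and $G+f$ belong to $\cG$, and put $\Delta=\Phi_{G+f}-\Phi_G$.
\begin{enumerate}[(i)]
\item We have $\|\Delta\|_{L^2(\cD)}\leq K\|f\|_{-q}$ and $\sup_{\cD}|\Delta|\leq K\|f\|_\infty$.
\item If $\|\Delta\|_{L^2(\cD)}\leq e^{-\Lambda}$ with $\Lambda\geq K$, then $\|f\|_0\leq K(\Lambda/\log\Lambda)^{-s}$.
\item Suppose that $C_-<C_*$. Then $\|\Delta\|_{L^2(\cD)}\geq c\|f\|_{-q}$. Moreover, there are a set $\cZ(G)\subset\cD$ and a linear map $\dot\Phi_G$, both independent of $f$, such that
\begin{equation}\label{eq:lin}
\|\dot\Phi_Gg\|_{L^2(\cZ(G))}\geq c\|g\|_{-q}\quad(g\in H^s_J),\qquad
\sup_{\cZ(G)}|\Delta-\dot\Phi_Gf|\leq K\|f\|_\infty^2 .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proposition}[Information bounds]\label{prop:info}
Let $P_G$ be the law of all observations under a design of total duration at most $T$. The following bounds hold for every design.
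\begin{enumerate}[(i)]
\item If $G,G+f\in\cG$ and $\|f\|_\infty\leq c$, then
\[
\mathrm{KL}(P_{G+f}\,|\,P_G)\leq KT\big(\|\cE f\|_\infty+\|f\|_{-q}\big)^2 .
\]
\item Suppose that $C_->C_*$, and allow all penalties in $[C_-,\infty)$. For every large $N$ there are $G_\pm\in\cG$, independent of the design, such that
\[
\|G_+-G_-\|_0\geq cN^{-s},\qquad \|P_{G_+}-P_{G_-}\|_{\mathrm{TV}}\leq KT^2e^{-cN/\log N}.
\]
\end{enumerate}
\end{proposition}

We will also use two interpolation inequalities. If $f$ is the difference of two members of $\cG$, then
\begin{equation}\label{eq:int}
\|f\|_0\leq K\|f\|_{-q}^{s/(s+q)},\qquad
\|f\|_\infty^2\leq K\|f\|_0\|f\|_1\leq K\|f\|_{-q}^{(2s-1)/(s+q)} .
\end{equation}

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, the following holds for all large $T$.
\begin{enumerate}[(i)]
\item If $C_-<C_*$, then
\[
c\,T^{-s/(2s+2q+1)}\leq\mathcal R_T(\cC)\leq K\,T^{-s/(2s+2q+1)} .
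\]
\item If $C_->C_*$, then
\[
\frac{c}{(\log T\,\log\log T)^{s}}\leq\mathcal R_T([C_-,\infty))\leq\mathcal R_T(\cC)\leq K\Big(\frac{\log\log T}{\log T}\Big)^{s}.
\]
\end{enumerate}
Both upper bounds are attained by a nonadaptive design.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $n=\lfloor T/4\rfloor$. Draw independent uniform points $(C_i,\lambda_i)\in\cD$ and exponential times $e_i$ with rates $\lambda_i$, for $i\leq n$. Put $t_i=1+e_i$. The event $\sum t_i>T$ has probability at most $e^{-cT}$, and on it we run no trial and return $G_0$. Otherwise we record
\[
Y_i=\mathbf 1\{L(e_i)>1\text{ in trial }i\}.
\]
By \eqref{eq:lap}, the regression function of $Y_i$ on $(C_i,\lambda_i)$ is $F_G=e^{-\Phi_G}$. Since $\Phi_G$ is uniformly bounded on $\cD$, differences of $F$ and of $\Phi$ are comparable.

Put $\varepsilon_T=T^{-(s+q)/(2s+2q+1)}$. The set $\cG$ has an $\varepsilon_T$-net $\mathcal N\subset\cG$ for $\|\cdot\|_{-q}$ with $\log|\mathcal N|\leq K\varepsilon_T^{-1/(s+q)}$. This is the usual entropy bound for a Sobolev ellipsoid, applied to Fourier series on a circle containing $J$. Let $\widehat G$ minimize $\sum_i(Y_i-F_{\widetilde G}(C_i,\lambda_i))^2$ over $\widetilde G\in\mathcal N$.

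For bounded responses and a finite class of bounded functions, the mean squared error of least squares is at most a constant times the sum of the best squared approximation error and $(1+\log|\mathcal N|)/n$; see \cite[Theorem 7.1]{GKKW}. Proposition~\ref{prop:stab}(i) therefore gives
\begin{equation}\label{eq:pred}
E\|\Phi_{\widehat G}-\Phi_G\|_{L^2(\cD)}^2\leq K\varepsilon_T^2 .
\end{equation}
If $C_-<C_*$, Proposition~\ref{prop:stab}(iii) yields
\begin{equation}\label{eq:weak}
E\|\widehat G-G\|_{-q}^2\leq K\varepsilon_T^2,
\end{equation}
and the upper bound in (i) follows from \eqref{eq:int}. In either case, the norm in \eqref{eq:pred} exceeds $T^{-1/8}$ with probability at most $KT^{-1/4}$. Proposition~\ref{prop:stab}(ii) then gives the upper bound in (ii).

\emph{Lower bound in (i).} Let $M=\lfloor q\rfloor$, and let $\varphi\neq0$ be the derivative of order $M+2$ of a function in $C_c^\infty(0,1)$. Put $h=T^{-1/(2s+2q+1)}$, and place at least $c/h$ disjoint intervals $(x_i,x_i+h)$ in $J$. For $\xi_i\in\{0,1\}$ and a small fixed $\epsilon>0$, define
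\[
f_\xi(x)=\epsilon h^s\sum_i\xi_i\,\varphi\big((x-x_i)/h\big).
\]
Interpolation between integer orders gives $\|f_\xi\|_s\leq K\epsilon$ and $\|f_\xi\|_{-q}\leq K\epsilon h^{s+q}$. In particular $G_0+f_\xi\in\cG$. In \eqref{eq:E}, we integrate by parts $M+2$ times on each interval at distance at least $h$ from $y$. This gives
\[
|\cE f_\xi(y)|\leq K\epsilon h^{s+q}\sum_i\big(1+|x_i-y|/h\big)^{\nu-M-2}\leq K\epsilon h^{s+q}.
\]
By Proposition~\ref{prop:info}(i), we have $\mathrm{KL}(P_{G_0+f_\xi}\,|\,P_{G_0})\leq K\epsilon^2/h$ for every design. The Varshamov--Gilbert lemma supplies $e^{c/h}$ vectors $\xi$ whose functions are $c\epsilon h^s$ apart in $L^2$. For small $\epsilon$, Fano's method \cite[Theorem 2.5]{Tsy} bounds the risk from below by $c\epsilon h^s$.

\emph{Lower bound in (ii).} Apply Proposition~\ref{prop:info}(ii) with $N$ equal to a large multiple of $\log T\log\log T$. The total variation distance is then at most $1/2$. Hence every estimator has risk at least $cN^{-s}$ at $G_+$ or at $G_-$.
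\end{proof}

We now turn to calibration. The stationary density of the optimally controlled rate is proportional to $m$, so its long-run mean is
\[
\mu(C,G)=\int_0^1xm(x)\,dx\Big/\int_0^1m(x)\,dx .
\]
Call a target $\bar r$ \emph{feasible} if, for every $G\in\cG$, there is a fine $\mathsf C(G)>0$ with $\mu(\mathsf C(G),G)=\bar r$. This fine need not belong to $\cC$. Lemma~\ref{lem:cal} below shows that it is unique, and that there are linear maps $\dot{\mathsf C}_G$ on $H^s_J$ with
\begin{equation}\label{eq:cal}
|\dot{\mathsf C}_Gf|\leq K\|f\|_{-q},\qquad
|\mathsf C(G+f)-\mathsf C(G)-\dot{\mathsf C}_Gf|\leq K\|f\|_\infty^2,
\end{equation}
the second bound holding when $G+f\in\cG$.

\begin{theorem}\label{thm:cal}
In addition to the assumptions of Section~\ref{sec:model}, suppose that $C_-<C_*$, that $s\geq q+3/2$, and that $\bar r$ is feasible. Then there are a nonadaptive design and an estimator $\widehat{\mathsf C}$ such that, for all large $T$,
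\[
\sup_{G\in\cG}E_G|\widehat{\mathsf C}-\mathsf C(G)|\leq KT^{-1/2}.
\]
No design achieves a smaller order, unless $\mathsf C$ is constant on $\cG$.
\end{theorem}

\begin{proof}
Use the preceding design, and compute $\widehat G$ from the first half of the trials. By \eqref{eq:lin} and \eqref{eq:cal}, the assignment $-F_{\widehat G}\dot\Phi_{\widehat G}g\mapsto\dot{\mathsf C}_{\widehat G}g$ is a well-defined functional of norm at most $K$ on a subspace of $L^2(\cZ(\widehat G))$. Let $\iota$ represent it, with $\|\iota\|_{L^2}\leq K$, and extend $\iota$ by zero to $\cD$. Since $\widehat G$ takes finitely many values, the choice is measurable. With an average over the $n'$ remaining trials, put
\[
\widehat{\mathsf C}=\mathsf C(\widehat G)+\frac1{n'}\sum_i\iota(C_i,\lambda_i)\big(Y_i-F_{\widehat G}(C_i,\lambda_i)\big).
\]
Let $f=G-\widehat G$. Given the first half, the average has variance at most $K/T$. By Proposition~\ref{prop:stab}(i) and \eqref{eq:lin}, its mean is $\dot{\mathsf C}_{\widehat G}f+O(\|f\|_\infty^2)$. Now \eqref{eq:cal}, \eqref{eq:int} and \eqref{eq:weak} give
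\[
E|\widehat{\mathsf C}-\mathsf C(G)|\leq KT^{-1/2}+KT^{-(2s-1)/(2s+2q+1)}.
\]
The last term is $O(T^{-1/2})$ because $s\geq q+3/2$.

Suppose that $\mathsf C(G_1)\neq\mathsf C(G_2)$. Divide the segment from $G_1$ to $G_2$ into $\lceil K_1\sqrt T\rceil$ equal parts. On one part, the values of $\mathsf C$ at the endpoints differ by at least $c/(K_1\sqrt T)$. By Proposition~\ref{prop:info}(i), their Kullback--Leibler divergence is at most $K/K_1^2$. For large $K_1$, Pinsker's inequality and the two-point bound complete the proof.
\end{proof}

\begin{example}[$\gamma=5$]
The simulations in \cite{XG} use $\gamma=5$, so that $q=5/4$. Take $s=3$. With fines alone, the risk for the profit function is $(\log T)^{-3+o(1)}$. With subsidies beyond the threshold it has order $T^{-6/19}$, and Theorem~\ref{thm:cal} applies.
\end{example}

\section{Conclusion}\label{sec:con}

For the class considered here, the value of a penalty record depends on whether the authority can move the edge of the no-investment region through the whole interval of uncertainty. If the edge stops short, even unlimited fines give only a logarithmic rate. If it passes through, the degree of ill-posedness is the exponent $q$ of the Hamiltonian, and for $s\geq q+3/2$ the fine can be calibrated at the parametric rate.

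Several questions remain open. We have not treated the critical case $C_-=C_*$, and there is a gap of powers of $\log\log T$ in Theorem~\ref{thm:main}(ii). The logarithmic lower bound concerns the profit function; we do not prove one for the single number $\mathsf C(G)$. It would also be useful to allow uncertainty up to $r=1$, where investment loses its effect, and to study a single firm that anticipates changes in its penalty.

\appendix

\section{Proof of Proposition \ref{prop:hjb}}\label{app:hjb}

\emph{Existence.} Replace $(w^+)^q$ by its tangent line for $w>w_0$, where $w_0>|C|$. The nonlinearity is then globally Lipschitz. The functions $C(x-x^2/2)\pm K_0$ are upper and lower solutions, for some $K_0$ independent of $w_0$. Hence there is a solution between them \cite{DH}. It satisfies $W'\leq\alpha Q-G+\delta xW$. Gronwall's inequality bounds $W$ from above independently of $w_0$, so the truncation is inactive for large $w_0$.

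\emph{Comparison.} Let $\widetilde Q$ have a Lipschitz derivative and solve \eqref{eq:hjb} almost everywhere with $G+f$ in place of $G$, where $f$ is bounded. Then $v=\widetilde Q-Q$ solves
\begin{equation}\label{eq:diff}
v''+\bar bv'-\alpha v=-f,\qquad v'(0)=v'(1)=0,
\end{equation}
where $\bar b\geq-\delta$ is an average of values of $\partial_wH$. The maximum principle gives $|v|\leq\|f\|_\infty/\alpha$, which proves uniqueness. Integrating the equation for $v'$ from zero, we obtain, for every $C$,
\begin{equation}\label{eq:comp}
|v'(x)|\leq2e^\delta x\,\|f\|_\infty .
\end{equation}
The Neumann problem for $v''+bv'-\alpha v$ is uniquely solvable, so the implicit function theorem gives the differentiability in $(C,G)$.

\emph{Verification.} We have $H(x,w)=\sup_{u\geq0}\{w[\gamma u^{1/\gamma}(1-x)-\delta x]-u\}$, with the unique maximizer $((1-x)w^+)^q$. As in \cite[Section 4]{XG}, It\^o's formula for $e^{-\alpha t}Q(r(t))$ shows that \eqref{eq:J} is at most $Q(r(0))$, with equality exactly for this feedback.

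\emph{Assertion (i).} On $(0,1)$, differentiation gives
\begin{equation}\label{eq:W}
W''+bW'-\big[\alpha+\delta+\gamma(1-x)^\nu(W^+)^\nu\big]W=-G'<0 .
\end{equation}
Thus $W$ has no interior local minimum with a nonpositive value. Since $W(1)=0$, it follows that $W\geq\min\{C,0\}$, and that $W(x')\geq0$ implies $W>0$ on $(x',1)$. This proves (i).

\emph{Assertion (ii).} Differentiating \eqref{eq:hjb} gives $\partial_CQ=-\psi_\alpha/\Phi(\alpha)<0$. Since $-m\psi_\alpha'=\alpha\int_x^1m\psi_\alpha$, we have $\partial_CW>0$ on $[0,1)$. On compact subsets of $[0,1)$, this derivative is bounded above and below in terms of $\|b\|_\infty$. As $W$ increases with $C$, the drift is uniformly bounded when $C$ is bounded above. Therefore $W(x)\to-\infty$ as $C\to-\infty$, for every $x<1$. Together with (i), this proves (ii). \qed

\begin{lemma}\label{lem:W}
The following bounds are uniform in $G\in\cG$.
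\begin{enumerate}[(i)]
\item For $C$ in a bounded set, $W$ and $W'$ are bounded, and $W(x)\geq c(x-y)(1-x)$ on $[y,1]$. If in addition $y$ lies in a compact subset of $(0,1)$, then $c\leq|\partial_Cy|\leq K$.
\item For all $C\geq C_-$, we have $-K\leq W(x)\leq Kx^{-1/\nu}$, and $Q$ is uniformly bounded on compact subsets of $(0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Boundedness follows from the proof above. The operator in \eqref{eq:W} has bounded coefficients and a negative zeroth-order term. Its solutions that vanish at $y$ or at $1$, with slope of modulus one, are comparable to $x-y$ and to $1-x$. Its Dirichlet Green function on $(y,1)$ is therefore comparable to that of $d^2/dx^2$. Since $G'\geq c$ on the right half of $(y,1)$, the lower bound follows. In particular $W'(y)\geq c(1-y)$ when $0<y<1$, and $\partial_Cy=-\partial_CW(y)/W'(y)$.

(ii) As $Q$ decreases with $C$, we have $Q\leq K$. Where $W>0$, this gives
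\[
W'\leq K+\delta W-(\gamma-1)(1-x)^qW^q .
\]
On $(0,1/2]$ we thus have $(W^{-\nu})'\geq c$ wherever $W$ is large, whence $W\leq Kx^{-1/\nu}$. Gronwall's inequality extends the bound to $[1/2,1]$. By the mean value theorem, $|W'|\leq K$ at some point of $[1/2,1]$. Equation \eqref{eq:hjb} bounds $|Q|$ at that point, and integration of $W$ completes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:stab}}\label{app:stab}

\subsection{The inverse local time}

For a bounded drift, let $\lambda_1<\lambda_2<\cdots$ be the eigenvalues of $\mathcal A=-m^{-1}(m\,\cdot\,')'$, with a Dirichlet condition at $0$ and a Neumann condition at $1$. Write $z=\sqrt\lambda$, and put
\[
k_\lambda=-m\psi_\lambda\psi_\lambda',\qquad
\Sigma_b=\{\lambda\in\mathbb C:|\arg(\lambda+\tfrac78\lambda_1)|\leq3\pi/4\}.
\]
The next lemma collects classical facts in the uniform form that we need.

\begin{lemma}\label{lem:one}
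The following statements hold, with constants that depend only on a bound for the drifts.
\begin{enumerate}[(i)]
\item The subordinator $\tau$ has no drift. Its L\'evy density satisfies $n(t)\geq ct^{-3/2}$ for $t\leq1$ and $n(t)\geq ce^{-\lambda_1t}$ for $t\geq1$.
\item For two drifts $b_1,b_2$, put $h(t)=(b_1-b_2)(1-t)/2$. Then
\begin{equation}\label{eq:id}
\Phi_1(\lambda)-\Phi_2(\lambda)=\frac{z\sqrt{m_1(1)m_2(1)}}{u_{1,\lambda}(0)u_{2,\lambda}(0)}\int_0^1(h+\cK h)(t)\sinh(2zt)\,dt .
\end{equation}
Here $\cK$ is a Volterra operator. Its kernel is bounded, is independent of $\lambda$, and depends continuously on $(b_1,b_2)$ in the uniform norm. The derivative of $\Phi(\lambda)$ in a direction $\dot b$ is $\int_0^1\dot b\,k_\lambda$, and the functions $k_\lambda$, $\lambda\in[1,2]$, span a dense subspace of $L^2(0,1)$.
\item For $\lambda\in\Sigma_b$, we have $|\psi_\lambda(x)|+|\psi_\lambda'(x)|/(1+|z|)\leq Ke^{-c|z|x}$.
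\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\phi_j$ be the eigenfunctions, normalized in $L^2(m)$. We have $\psi_\lambda=\mathcal A(\lambda+\mathcal A)^{-1}1$, $\Phi(\lambda)=\lambda\int m\psi_\lambda$ and $\lambda_j\int m\phi_j=\phi_j'(0)$. Hence
\[
\Phi(\lambda)=\int_0^\infty(1-e^{-\lambda t})n(t)\,dt,\qquad n(t)=\sum_j\phi_j'(0)^2e^{-\lambda_jt}.
\]
The min-max principle gives $cj^2\leq\lambda_j\leq Kj^2$. The energy $\phi_j'^2+\lambda_j\phi_j^2$ has derivative $-2b\phi_j'^2$, so all its values are comparable. Thus $\phi_j'(0)^2\geq c\lambda_j$, and the bounds follow.

(ii) Put $x=1-t$, $\theta(t)=b(x)/2$ and $e(t,z)=\sqrt{m(x)/m(1)}\,(u_\lambda-u_\lambda'/z)(x)$. Then
\[
\partial_te(t,z)=ze(t,z)-\theta(t)e(t,-z),\qquad e(0,z)=1 .
\]
Substitution in the integral form of this equation shows that
\begin{equation}\label{eq:tr}
e(t,z)=e^{zt}+\int_{-t}^tA_0(t,\xi)e^{z\xi}\,d\xi,
\end{equation}
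provided that $A_0$ vanishes for $|\xi|>t$ and otherwise satisfies
\[
A_0(t,\xi)=-\tfrac12\theta\big(\tfrac{t-\xi}2\big)-\int_0^t\theta(t')A_0(t',t-t'-\xi)\,dt' .
\]
Picard iteration gives a bounded solution that depends continuously on $\theta$. For two drifts, define
\begin{align*}
S(t)&=\tfrac12\big[e_1(t,z)e_2(t,z)-e_1(t,-z)e_2(t,-z)\big],\\
V(t)&=\tfrac12\big[e_1(t,z)e_2(t,-z)-e_1(t,-z)e_2(t,z)\big].
\end{align*}
Then $V'=hS$ and $V(0)=0$, while $V(1)$ equals $\Phi_1-\Phi_2$ divided by the prefactor in \eqref{eq:id}. Multiplying the two representations \eqref{eq:tr} gives
\[
S(t)=\sinh(2zt)+\int_0^tA_1(t,\xi)\sinh(2z\xi)\,d\xi
\]
with a bounded kernel. This proves \eqref{eq:id} with $\cK h(\xi)=\int_\xi^1A_1(t,\xi)h(t)\,dt$.

For $b_1=b_2$, the prefactor times $S(t)$ equals $2k_\lambda(1-t)$, which gives the derivative. If $h\in L^2$ is orthogonal to $S$ for all $\lambda\in[1,2]$, then the sine transform of $h+\cK h$ vanishes by analyticity. Since $I+\cK$ is invertible, $h=0$.

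(iii) For large $\lambda\in\Sigma_b$ we have $\Re z\geq c|z|$. The integral in \eqref{eq:tr} is $O(e^{t\Re z}/\Re z)$, both at $z$ and at $-z$. Thus $|u_\lambda(0)|\geq ce^{\Re z}$ and $|u_\lambda(x)|+|u_\lambda'(x)/z|\leq Ke^{(1-x)\Re z}$. For bounded $\lambda\in\Sigma_b$, the resolvent formula in (i) bounds $\psi_\lambda$ in $L^2$, and the differential equation bounds it in $C^1$.
\end{proof}

\subsection{The linearized problem}

Choose compact intervals $J_1,J_2\subset(0,1)$, with $J$ in the interior of $J_1$ and $J_1$ in the interior of $J_2$. If $C_-<C_*$, then $W(j_1)<0$ at $C=C_-$ for all $G\in\cG$. By compactness, we can then choose $J_2$ so that
\begin{equation}\label{eq:sweep}
J_2\subset y(\cC,G)\qquad\text{for all }G\in\cG .
\end{equation}
Fix a nondegenerate compact interval $\cC_0\subset\cC\cap(0,\infty)$, and define
\[
\cZ(G)=\{(C,\lambda)\in\cD:\ y(C,G)\in J_2\ \text{ or }\ C\in\cC_0\}.
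\]
Let $M=\lfloor q\rfloor$ and $0<\eta<\min\{1/2,M+1-q\}$. Since $s>q+1$, the class $\cG$ is bounded in $C^M(J_2)$.

The derivative $v$ of $Q$ in a direction $f$ solves \eqref{eq:diff} with $\bar b=b$. For bounded drifts, the Green function of this problem gives $\|v\|_{C^1}\leq K\|f\|_{L^1}$. Put
\[
\beta=q(1-x)^qW^{\nu-1}\mathbf 1_{(y,1)},\qquad \rho=\beta k_\lambda,\qquad \dot\Phi_Gf=\int_0^1\rho\,v'\,dx .
\]
Lemma~\ref{lem:W}(i) shows that $\int\beta\leq K$.

Consider a segment $G+tf$ in $\cG$. By Fubini's theorem, $\int_0^1\beta_t|v_t'|\,dt<\infty$ for almost every $x$. For such $x$, the function $t\mapsto b_t(x)+\delta x$ is continuous and nonnegative, and it has the integrable derivative $\beta_tv_t'$ wherever it is positive. It is therefore absolutely continuous. Apply \eqref{eq:id} on a partition of the segment and let the mesh tend to zero. We obtain
\begin{equation}\label{eq:ftc}
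\|b_{G+f}-b_G\|_{L^1}\leq K\|f\|_\infty,\qquad
\Phi_{G+f}-\Phi_G=\int_0^1\dot\Phi_{G+tf}f\,dt,
\end{equation}
for every $\lambda$ that belongs to all the sectors $\Sigma_{b_t}$.

The following lemma makes the mechanism of Section~\ref{sec:mot} precise.

\begin{lemma}\label{lem:abel}
For $G\in\cG$, $C\in\cC$, $\lambda\in\Sigma_b$ and $f\in H^s_J$,
\[
\big|\dot\Phi_Gf(C,\lambda)-\kappa_0\,\cE f(y)\big|\leq K\|f\|_{-q-\eta}.
\]
The number $\kappa_0=\kappa_0(C,\lambda,G)$ satisfies $|\kappa_0|\leq K$. It vanishes if $y\notin J_2$, and $\kappa_0\geq c$ if $y\in J_2$ and $\lambda\in[1,2]$.
\end{lemma}

\begin{proof}
\emph{The kernel.} Let $A$ be the unique solution of
\begin{equation}\label{eq:A}
-A''+bA'+\alpha A=\rho,\qquad A(0)=A(1)=0,
\end{equation}
and put $a=-A'$. Integration by parts gives $\int\rho v'=\int af$. Moreover,
\begin{equation}\label{eq:a}
a'=\rho+ba-\alpha A,\qquad A'=-a .
\end{equation}
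By Lemma~\ref{lem:one}(iii), we have $|k_\lambda(x)|\leq K/x$, so that $\int x|\rho|\leq K$. For any $f\in L^1$ supported in $[\min J_2,1]$, we have $|v'(x)|\leq Kx\|f\|_{L^1}$. By duality, $|a|\leq K$ on $[\min J_2,1]$, and the same bound follows for $A$.

\emph{The case $y\notin J_2$.} On $J_1$, either $W\geq c$, or $\rho=0$ and $b=-\delta x$. Equations \eqref{eq:hjb} and \eqref{eq:u} bound $b$ and $\rho$ in $C^M(J_1)$. The powers of $\lambda$ produced by differentiation are absorbed by the decay in Lemma~\ref{lem:one}(iii). By \eqref{eq:a},
\begin{equation}\label{eq:smooth}
\|a\|_{C^{M+1}(J_1)}\leq K .
\end{equation}
This proves the claim, since $q+\eta<M+1$.

\emph{The case $y\in J_2$.} For a function $g$ on $J_2\cap(y,1)$, write $g\in S^p_j$ if
\[
|g^{(i)}(x)|\leq K(x-y)^{p-i}\qquad(0\leq i\leq j).
\]
Orders $p$ add under multiplication, and $S^0_j$ is stable under composition with smooth functions. If $g$ is bounded and $g'\in S^0_{j-1}$, then $g\in S^0_j$ and $g-g(y)\in S^1_j$. Put
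\[
w(x)=\frac{W(x)}{x-y}=\int_0^1W'(y+t(x-y))\,dt .
\]
Then $w\geq c$ by Lemma~\ref{lem:W}(i), and $W''\in S^0_j$ implies $w'\in S^0_j$.

By \eqref{eq:W}, we have $W''\in S^0_0$. Suppose that $W''\in S^0_{j-1}$ with $j\leq M-1$. Then $W,W',w\in S^0_j$, and $b\in S^0_j$ by \eqref{eq:b}. Equation \eqref{eq:W} now gives $W''\in S^0_j$. By induction,
\[
w'\in S^0_{M-1},\qquad b+\delta x\in S^\nu_M .
\]
Equation \eqref{eq:u} and Lemma~\ref{lem:one}(iii) then give $k_\lambda'\in S^0_{M-1}$. Write $\rho=(x-y)^{\nu-1}\kappa(x)$, where $\kappa=q(1-x)^qw^{\nu-1}k_\lambda$. We conclude that
\begin{equation}\label{eq:rho}
\rho-\kappa(y)(x-y)^{\nu-1}\in S^\nu_M .
\end{equation}

Let $(a^0,A^0)$ solve \eqref{eq:a} with $\rho$ replaced by zero and $b$ by $-\delta x$, and with the same values at $y$ as $(a,A)$. These functions are smooth, with uniform bounds. The difference $(a^1,A^1)=(a,A)-(a^0,A^0)$ vanishes to the left of $y$. To the right of $y$, it satisfies
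\[
(a^1)'=\rho+(b+\delta x)a^0+ba^1-\alpha A^1,\qquad (A^1)'=-a^1 .
\]
Gronwall's inequality gives $a^1\in S^\nu_0$, and repeated use of the equation gives $a^1\in S^\nu_{M+1}$. With \eqref{eq:rho}, it follows that $(a^1)'-\kappa(y)(x-y)^{\nu-1}\in S^\nu_M$. Hence, for $\kappa_0=\kappa(y)/\nu$,
\[
a^1-\kappa_0(x-y)^\nu e^{-(x-y)}\in S^q_{M+1}.
\]
A function in $S^q_{M+1}$, extended by zero to the left of $y$, is bounded in $H^{q+\eta}(J_1)$. Indeed, its dyadic piece at distance $2^{-i}$ from $y$ has norm $O(2^{-i(1/2-\eta)})$, by interpolation between $L^2$ and $H^{M+1}$. This proves the estimate. Finally, $k_\lambda\geq c$ on $J_2$ for $\lambda\in[1,2]$, so that $\kappa_0\geq c$.
\end{proof}

\begin{lemma}\label{lem:second}
If $G,G+f\in\cG$, then $|\Phi_{G+f}-\Phi_G-\dot\Phi_Gf|\leq K\|f\|_\infty^2$ on $\cZ(G)$.
\end{lemma}

\begin{proof}
Put $\epsilon=\|f\|_\infty$. The left side is at most $K\epsilon$, so we may assume that $\epsilon$ is small. A tilde will denote the objects belonging to $G+tf$, where $t\in[0,1]$. By \eqref{eq:ftc}, it suffices to show that $\int\tilde\rho\tilde v'-\int\rho v'=O(\epsilon^2)$.

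By \eqref{eq:diff} and \eqref{eq:comp}, we have $\|\widetilde W-W\|_{C^1}\leq K\epsilon$. The $L^1$ bound in \eqref{eq:ftc} gives $\|\tilde k_\lambda-k_\lambda\|_\infty\leq K\epsilon$. The function $\tilde v-v$ solves a Neumann problem with source $(\tilde b-b)\tilde v'$, so $\|\tilde v'-v'\|_\infty\leq K\epsilon^2$. It remains to bound
\[
\int(\tilde\rho-\rho)v'=-\int(\widetilde P-P)v'',\qquad P(x)=\int_0^x\rho .
\]
Since $|v''|\leq K\epsilon$, we need only show that $\|\widetilde P-P\|_{L^1}\leq K\epsilon$.

If $C\in\cC_0$, then $W/(1-x)\geq c$ on $[0,1)$, and this quotient changes by $O(\epsilon)$. As
\begin{equation}\label{eq:pos}
\rho=q(1-x)^{2\nu}\big(W/(1-x)\big)^{\nu-1}k_\lambda,
\end{equation}
we even have $\|\tilde\rho-\rho\|_\infty\leq K\epsilon$.

If $y\in J_2$, then $W'(y)\geq c$, and hence $|\tilde y-y|\leq K\epsilon$. Consider $\omega=W/((x-y)(1-x))$ on $[y-d,1]$, for a small fixed $d>0$. Near $y$ and near $1$, it is a smooth factor times an average of $W'$, and $W''$ is bounded there. Thus $\omega$ is Lipschitz, $\omega\geq c$, and $|\tilde\omega-\omega|\leq K\epsilon$. Since $k_\lambda(1)=0$, the function $\kappa=q(1-x)^{2\nu}\omega^{\nu-1}k_\lambda$ is Lipschitz as well, and $|\tilde\kappa-\kappa|\leq K\epsilon$. Now
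\[
P(x)=\int_0^{(x-y)^+}t^{\nu-1}\kappa(y+t)\,dt .
\]
Replacing $\kappa$ by $\tilde\kappa$ changes this by $O(\epsilon)$. For fixed $\kappa$, its derivative in $y$ is at most $K+K(x-y)^{\nu-1}\mathbf 1_{x>y}$ in modulus, which is integrable in $x$. This proves the required bound.
\end{proof}

\begin{lemma}\label{lem:inj}
Let $G\in\cG$ and $C\in\cC_0$. Let $a_\lambda$ be the kernel $a$ constructed from \eqref{eq:A}. If $f\in H^{-q}(\R)$ is supported in $J$ and $\langle f,a_\lambda\rangle=0$ for almost all $\lambda\in[1,2]$, then $f=0$.
\end{lemma}

\begin{proof}
Put $Z_\lambda=-mu_\lambda u_\lambda'$, which is a multiple of $k_\lambda$. Put also $X=mu_\lambda^2$ and $Y=mu_\lambda'^2$. Then
\[
(X/m)'=-2Z_\lambda/m,\qquad (mY)'=-2\lambda mZ_\lambda,\qquad Z_\lambda'=-\lambda X-Y .
\]
Integration from $1$ gives $Z_\lambda=\lambda(Z_*+\cV Z_\lambda)$, where $Z_*(x)=\int_x^1m$ and
\[
\cV Z(x)=2\int_x^1\Big[m(t)\int_t^1\frac Zm+\frac1{m(t)}\int_t^1mZ\Big]dt .
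\]
The Taylor coefficients of $Z_\lambda$ in $\lambda$ are therefore the functions $\cV^iZ_*$, $i\geq0$. Their span $\mathcal S$ is invariant under $\cV$, and it is dense in $L^2(0,1)$ by Lemma~\ref{lem:one}(ii).

Let $\cX_j$ be the space of functions in $L^2(0,1)$ whose restriction to $J_1$ lies in $H^j$. We have
\[
(\cV Z)''=4Z-2b\Big[m\int_x^1\frac Zm-\frac1m\int_x^1mZ\Big].
\]
Since $b\in C^M(J_1)$, the operator $\cV$ is bounded from $\cX_j$ to $\cX_{j+2}$ for $j\leq M$. Its range contains every smooth function $g$ that vanishes near $1$. Indeed, $(\cV Z)''=g''$ is a Volterra equation of the second kind, and the displayed formula shows that its solution lies in $\cX_j$. The range is thus dense. By induction, $\mathcal S$ is dense in $\cX_j$ for all even $j\leq M+2$, and hence in $\cX_M$.

For $Z\in\cX_M$, let $a[Z]=-A'$, where $A$ solves \eqref{eq:A} with $\rho=\beta Z$. The function $\beta$ is bounded, and it is positive and of class $C^M$ on $J_1$. By \eqref{eq:a}, the map $Z\mapsto a[Z]$ is bounded from $\cX_M$ to $H^{M+1}(J_1)$. Hence $Z\mapsto\langle f,a[Z]\rangle$ is continuous on $\cX_M$. As $\lambda\mapsto Z_\lambda$ is entire with values in $\cX_M$, this functional vanishes on $\mathcal S$. It therefore vanishes everywhere.

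Let $\varphi$ be smooth and supported in the interior of $J_1$. For $Z=(-\varphi''+b\varphi'+\alpha\varphi)/\beta$ we have $a[Z]=-\varphi'$. Thus $f'=0$ in the interior of $J_1$. Since $f$ is supported in $J$, it is zero.
\end{proof}

\subsection{The stability estimates}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
(i) By Lemma~\ref{lem:W}(i), we may change variables from $C$ to $y$ where $y\in J_2$. Lemma~\ref{lem:abel} and \eqref{eq:Eiso} give $\|\dot\Phi_Gf\|_{L^2(\cD)}\leq K\|f\|_{-q}$. Also $|\dot\Phi_Gf|\leq K\|f\|_\infty$ on $\cD$, because $\int\beta\leq K$. Both claims follow from \eqref{eq:ftc}.

(ii) Choose $C\in\cC_0$ with $\|\Delta(C,\cdot)\|_{L^2(1,2)}\leq Ke^{-\Lambda}$. Let $h$ be as in \eqref{eq:id}, and put $g=h+\cK h$. The entire function $\int_0^1g(t)\sinh(2zt)\,dt$ is bounded by $Ke^{2|z|}$. On $[1,\sqrt2]$ it has a bounded derivative and $L^2$ norm at most $Ke^{-\Lambda}$, so it is bounded there by $Ke^{-c\Lambda}$.

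In the disc $|z|<4\Omega$, the harmonic measure of this segment is at least $c/\log\Omega$ at all points with $|z|\leq\Omega$. Take $\Omega=c_1\Lambda/\log\Lambda$ with $c_1$ small. By the two-constants theorem, the sine transform of $g$ is $O(e^{-2\Omega})$ on $[0,\Omega]$. If $\Pi$ denotes the projection of $L^2(0,\infty)$ onto these sine frequencies, then $\|\Pi g\|_0\leq Ke^{-\Omega}$.

The operators $\cK(I+\cK)^{-1}$ form a norm-compact family of compact operators, and $I-\Pi$ tends strongly to zero as $\Omega\to\infty$. Since $\cK h=\cK(I+\cK)^{-1}g$, we get $\|\cK h\|_0\leq K\|\Pi g\|_0+o(1)\|g\|_0$. Therefore
\begin{equation}\label{eq:low}
\|\Pi h\|_0\leq Ke^{-\Omega}+o(1)\|h\|_0 .
\end{equation}

We next bound the high frequencies, regarding $h$ as a function of $x=1-t$. Let $v$ be the difference of the two value functions. Since $W/(1-x)$ is bounded above and below for both, $|h|$ is comparable to $(1-x)^{2\nu}|v'|$. Outside $J$, equation \eqref{eq:diff} is homogeneous. On each of the two outer intervals, the $C^2$ norm of $v$ is thus comparable to $|v(0)|$ or $|v(1)|$, and $|v'|$ is comparable to $x|v(0)|$ or $(1-x)|v(1)|$. These $C^2$ norms are therefore at most $K\|h\|_0$. Differentiating \eqref{eq:b}, we obtain $|h|+|h'|\leq K\|h\|_0$ outside $J$.

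Let $\chi$ be a smooth cutoff that equals one near $J$ and is supported in the interior of $J_1$. By compactness of bounded sets of Lipschitz functions, $\|(I-\Pi)((1-\chi)h)\|_0=o(1)\|h\|_0$. Equation \eqref{eq:hjb} bounds $W$ and $b$ in $H^{s+1}(J_1)$, so that $\|(I-\Pi)(\chi h)\|_0\leq K\Omega^{-s-1}$. With \eqref{eq:low}, this gives $\|h\|_0\leq K\Omega^{-s-1}$.

It follows that $v$ and $v'$ are $O(\Omega^{-s-1})$ in $L^2(J)$. Interpolation with the $H^{s+1}$ bound for $v'$ gives $\|v''\|_{L^2(J)}\leq K\Omega^{-s}$. Now \eqref{eq:diff} yields $\|f\|_0\leq K\Omega^{-s}$.

(iii) Let $g\in H^s_J$. For $y\notin J_2$, the kernel in \eqref{eq:E} is smooth on $J_1$, so $|\cE g(y)|\leq Ke^{-|y|/2}\|g\|_{-q-\eta}$. For $y\in J_2$, we use \eqref{eq:sweep} and Lemmas~\ref{lem:W}(i) and~\ref{lem:abel}. By \eqref{eq:Eiso}, we obtain
\begin{equation}\label{eq:fred}
\|g\|_{-q}\leq K\|\dot\Phi_Gg\|_{L^2(\cZ(G))}+K\|g\|_{-q-\eta}.
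\end{equation}

Suppose that the first inequality in \eqref{eq:lin} fails. Then there are $G_i\in\cG$ and $g_i\in H^s_J$ with $\|g_i\|_{-q}=1$ and $\|\dot\Phi_{G_i}g_i\|_{L^2(\cZ(G_i))}\to0$. Along a subsequence, $G_i\to G$ uniformly, and $g_i\to g$ weakly in $H^{-q}$ and strongly in $H^{-q-\eta}$. The limit $g$ is supported in $J$, and it is nonzero by \eqref{eq:fred}.

For $(C,\lambda)\in\cC_0\times[1,2]$, the kernels $a$ of $G_i$ converge uniformly to that of $G$, by \eqref{eq:pos} and \eqref{eq:A}. By \eqref{eq:smooth}, they also converge in $H^{q+\eta}(J_1)$. Hence $\langle g,a_\lambda\rangle=0$ for almost all such $(C,\lambda)$. This contradicts Lemma~\ref{lem:inj}, and the first inequality in \eqref{eq:lin} is proved. The second is Lemma~\ref{lem:second}.

Finally, \eqref{eq:lin} and \eqref{eq:int} give
\[
\|\Delta\|_{L^2(\cD)}\geq c\|f\|_{-q}-K\|f\|_{-q}^{(2s-1)/(s+q)} .
\]
The last exponent exceeds one because $s>q+1$. This proves the nonlinear lower bound when $\|f\|_{-q}\leq\epsilon_0$, for some $\epsilon_0>0$. When $\|f\|_{-q}>\epsilon_0$, part (ii) gives $\|\Delta\|_{L^2(\cD)}\geq c$. This suffices, since $\|f\|_{-q}\leq2R$.
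\end{proof}

\begin{lemma}\label{lem:cal}
For a feasible target, the fine $\mathsf C(G)$ is unique, and \eqref{eq:cal} holds.
\end{lemma}

\begin{proof}
The derivative of $\mu$ in a direction $\dot b$ is $\int\dot b\,k$, where
\[
k(x)=\int_x^1(t-\mu)m(t)\,dt\Big/\int_0^1m(t)\,dt .
\]
This function is positive on $(0,1)$. Hence $\partial_C\mu=\int\beta k\,\partial_CW>0$ for $C>0$. It follows that $\mathsf C$ is unique and continuous on $\cG$. Its range is a compact subset of $(0,\infty)$, on which $\partial_C\mu\geq c$.

The derivative of $\mu$ in a direction $f$ is $\int\beta kv'$. The proof of \eqref{eq:smooth} applies with $k$ in place of $k_\lambda$, and it bounds this derivative by $K\|f\|_{-q}$. As in \eqref{eq:pos}, the functions $b$ and $\beta k$ are Lipschitz in $(C,G)$, in the uniform norm, for $C$ in a compact subset of $(0,\infty)$. Both partial derivatives of $\mu$ are therefore Lipschitz. The implicit function theorem gives \eqref{eq:cal}.
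\end{proof}

\section{Proof of Proposition \ref{prop:info}}\label{app:info}

\begin{proof}[Proof of (i)]
Fix $C\in\cC$, and put $\epsilon=\|\cE f\|_\infty+\|f\|_{-q}$. Let $n_0$ and $n_1$ be the L\'evy densities for $G$ and $G+f$, and let $\lambda_1$ belong to $G$. By \eqref{eq:ftc} and the Rayleigh quotient, the first eigenvalue changes by a factor $1+O(\|f\|_\infty)$ along the segment. The sector $|\arg(\lambda+\frac34\lambda_1)|\leq3\pi/4$ therefore lies in every $\Sigma_{b_t}$. On this sector, \eqref{eq:ftc} and Lemma~\ref{lem:abel} give $|\Phi_{G+f}-\Phi_G|\leq K\epsilon$.

The $\lambda$-derivative of this difference is the Laplace transform of $t(n_1-n_0)(t)$. By Cauchy's estimate, it is at most $K\epsilon/|\lambda+\frac34\lambda_1|$ on the sector of half-angle $2\pi/3$. We invert the transform along the boundary of that sector, passing around its vertex on an arc of radius $1/t$. This gives
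\[
|n_1(t)-n_0(t)|\leq K\epsilon\,t^{-1}e^{-3\lambda_1t/4}.
\]
By Lemma~\ref{lem:one}(i),
\[
I:=\int_0^\infty\Big(n_1\log\frac{n_1}{n_0}-n_1+n_0\Big)\leq\int_0^\infty\frac{(n_1-n_0)^2}{n_0}\leq K\epsilon^2 .
\]

The record on $[0,t]$ is a function of the Poisson process of jumps of $\tau$, stopped at the first passage of $\tau$ above $t$. This stopping time is $L(t)$. By the likelihood formula for Poisson processes and optional stopping, the divergence of the records is at most $I\,E_{G+f}L(t)$. It\^o's formula for $x-x^2/2$ gives $EL(t)\leq Kt$ for $t\geq1$. The bound $K\epsilon^2t$ is uniform in $C$, so the chain rule for the divergence proves the claim for every design.
\end{proof}

\begin{proof}[Proof of (ii)]
\emph{Step 1: an interval that the free boundary cannot reach.} Since $C_->C_*$, some $G_1\in\cG$ has $W(j_1)>0$ at $C=C_-$. Then $W\geq c$ on a closed interval $I=[x_1,x_2]$ in the interior of $J$. This property is stable under small uniform changes of $G_1$. By moving $G_1$ slightly towards $G_0$, we may assume that $\|G_1-G_0\|_s<R$. By a local approximation in $H^s$, we may also assume that $G_1$ is a polynomial on $I$.

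Proposition~\ref{prop:hjb}(ii) and Lemma~\ref{lem:W}(ii) now give
\begin{equation}\label{eq:box}
c\leq W\leq K,\qquad |Q|\leq K\qquad\text{on }I,
\end{equation}
for all $C\geq C_-$ and all $G\in\cG$ close to $G_1$. All bounds below are uniform in $C\geq C_-$.

\emph{Step 2: the alternatives.} Let $x_0$ be the midpoint of $I$ and $d$ its half-length. Put
\[
\ell=\frac d{2\log(8N)},\qquad \epsilon=c_1N^{-s}\ell^{-1/2},\qquad
f_\phi(x)=\epsilon\exp\Big(-\cosh\frac{x-x_0}\ell\Big)\cos(Nx+\phi).
\]
In the strip $|\Im x|\leq\ell$, the exponential factor has modulus at most one. If also $|\Re x-x_0|\geq d/2$, its modulus is at most $e^{-2N}$.

Let $\chi$ be smooth and supported in the interior of $I$, with $0\leq\chi\leq1$ and $\chi=1$ for $|x-x_0|\leq d/2$. Define $G_\pm=G_1\pm\chi f_0$, and note that $f_\pi=-f_0$. Since $N\ell\to\infty$, we have $\|\chi f_0\|_0\geq c\epsilon\ell^{1/2}$ and $\|\chi f_0\|_j\leq K\epsilon\ell^{1/2}N^j$ for each fixed integer $j\geq0$. By interpolation, $G_\pm\in\cG$ for small $c_1$. Moreover, $\|G_+-G_-\|_0\geq cN^{-s}$. Denote the corresponding solutions and drifts by $Q_\pm$ and $b_\pm$.

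\emph{Step 3: the phase has an exponentially small effect.} Consider the differential equation in \eqref{eq:hjb} with profit $G_1+f_\phi$, together with the differential equation in \eqref{eq:u} for the drift \eqref{eq:b}. Start at $x_2$ with the Cauchy data of $Q_+$ and of the function $u_\lambda$ that belongs to $b_+$. Let $\Xi(\phi)$ be the value of $(Q,Q',u,u')$ at $x_1$.

For complex $\phi$ with $|\Im\phi|<N\ell$, we integrate along the path
\[
\zeta_\phi(x)=x-i\,\chi(x)\,\Im\phi/N,\qquad x\in I .
\]
Where $\chi=1$, the number $N\zeta_\phi+\phi$ is real. Elsewhere, the cosine is at most $e^{N\ell}$ in modulus and the exponential factor is at most $e^{-2N}$. Hence $|f_\phi|\leq\epsilon$ on the whole path. The path is within $O(\ell)$ of $I$ in the $C^1$ norm.

By \eqref{eq:box}, the equation for $(Q,Q')$ is holomorphic in a fixed complex neighborhood of the graph of $(Q_+,Q_+')$ over $I$. Gronwall's inequality shows that its solution along the path exists and stays within $O(\epsilon+\ell)$ of $(Q_+,Q_+')$. The drift is thus bounded along the path, and the linear equation for $u$ gives $|\Xi(\phi)|\leq Ke^{K|z|}$.

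A solution along one such path extends holomorphically to a neighborhood of the path. Its end value therefore does not change under small deformations with fixed endpoints. We may thus keep the path fixed while $\phi$ varies locally, and so $\Xi$ is holomorphic in the strip $|\Im\phi|<N\ell$. It is also $2\pi$-periodic. Its $j$th Fourier coefficient is therefore at most $Ke^{K|z|-|j|N\ell}$, and
\begin{equation}\label{eq:phase}
|\Xi(0)-\Xi(\pi)|\leq Ke^{K|z|}\epsilon_N,\qquad \epsilon_N=e^{-N\ell}.
\end{equation}
On the real interval, inserting the cutoff $\chi$ changes the profit by at most $e^{-2N}$. By Gronwall's inequality, \eqref{eq:phase} remains valid for the end values that belong to $G_+$ and $G_-$.

\emph{Step 4: the boundary value problem.} Let $\widetilde Q$ be the solution on $I$ for the profit $G_-$, with the Cauchy data of $Q_+$ at $x_2$. By \eqref{eq:phase} with $\lambda=0$, its Cauchy data at $x_1$ differ from those of $Q_+$ by $O(\epsilon_N)$. Add to $\widetilde Q$ a cubic polynomial with coefficients $O(\epsilon_N)$, so that the data match at both ends, and extend the result by $Q_+$ outside $I$. This function solves \eqref{eq:hjb} for $G_-$ up to an error $O(\epsilon_N)$ in the profit. By \eqref{eq:comp}, its derivative differs from $Q_-'$ by at most $Kx\epsilon_N$.

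Let $\tilde b$ equal $b_+$ outside $I$, and let it be given on $I$ by \eqref{eq:b} with $W=\widetilde Q'$. Then
\[
\|\tilde b-b_-\|_\infty\leq K\epsilon_N^{\min\{\nu,1\}} .
\]
For $\nu\leq1$, this is the H\"older continuity of $(w^+)^\nu$. For $\nu>1$, it follows from the mean value theorem, since $x(W^+)^{\nu-1}\leq K$ by Lemma~\ref{lem:W}(ii). By Girsanov's theorem and Pinsker's inequality, the records of length $t$ under $\tilde b$ and $b_-$ are within $K\sqrt t\,\epsilon_N^{\min\{\nu,1\}}$ in total variation.

\emph{Step 5: coupling.} It remains to compare $\tilde b$ with $b_+$. These drifts agree on $[0,x_1)$, and they are uniformly bounded on $[x_1/2,1]$. Call a \emph{passage} a part of the path that starts on reaching $x_1$ and ends at the next visit to $x_1/2$. The process $L$ is constant during a passage.

For $\Re\lambda\geq0$, the duration of a passage has the Laplace transform $u_\lambda(x_1)/u_\lambda(x_1/2)$. The denominator has modulus at least one, since its reciprocal is the Laplace transform of a hitting time from $1$. By \eqref{eq:phase} and the common equation on $[x_1/2,x_1]$, the transforms for the two drifts differ by at most $Ke^{K|z|}\epsilon_N$. By Lemma~\ref{lem:one}(iii), applied on $[x_1/2,1]$, each transform is also at most $Ke^{-c|z|}$.

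Integrating the smaller of these two bounds over the imaginary axis shows that the densities of the durations differ uniformly by at most $K\epsilon_N^c$. The durations have uniformly bounded means. Their laws are therefore within $K\epsilon_N^{c/2}$ in total variation.

Run the two processes along the same path between passages, and couple the durations of successive passages maximally. The durations are independent and identically distributed, and their Laplace transform is at most $1/2$ at a fixed large $\lambda$. The expected number of passages begun before a time $t\geq1$ is thus at most $Kt$. The two records of length $t$ coincide except with probability $Kt\epsilon_N^{c/2}$.

Together with Step 4, this shows that the records of any one trial under $G_+$ and $G_-$ are within $KTe^{-cN/\log N}$ in total variation. There are at most $T$ trials. As long as the earlier records and the randomization agree, the design chooses the same next trial under both alternatives. Coupling the trials one after another completes the proof.
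\end{proof}

\end{document}
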